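\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bfseries Depth Patterns and the Price of Choosing the Reference Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Depth patterns rank consecutive values of a time series in $\R^d$, $d\ge2$, by their halfspace depth with respect to a reference distribution. We determine how far the limit theory for their frequencies can be made uniform in the reference. For independent uniform points in a ball, the largest error over all references has exact order $n^{-2/(d+3)}$. For bounded, compactly supported reference densities that are bounded below around the data and bounded in the Sobolev space $H^s$, $s>0$, we find the exponent of the uniform rate. In this class the central limit theorem holds for every convergent sequence of data-dependent references if and only if $s>(d-1)/2$. Up to logarithms, the upper bounds extend to bounded, exponentially $\beta$-mixing time series with bounded bivariate densities. Finally, we construct a jointly stationary ergodic pair of time series, the first of them i.i.d., for which the plug-in estimator of Betken and Schnurr is not $\sqrt n$-consistent.
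\end{abstract}

\section{Introduction}

The ordinal pattern of $p$ consecutive real observations records their ranks and nothing else; see \cite{BP}. Points of $\R^d$ have no ranks until one decides what is to count as central. \cite{BS} make this decision by choosing a reference distribution $Q$ and ranking the observations by their halfspace depth with respect to $Q$. For fixed $Q$, under weak dependence and Lipschitz conditions, they show that the frequencies of the resulting \emph{depth patterns} are asymptotically normal at rate $\sqrt n$ (their Theorem 3.6). They also replace $Q$ by the empirical distribution of a second stationary ergodic time series, which may depend on the first in any way. In that case they prove consistency along a random subsequence, without a rate (their Theorem 4.1).

To see what is at stake, think of an ecologist who asks whether an animal tends to move towards the center of a habitat. The habitat is rarely given in advance. It may be selected after the track has been seen, or be built from sightings of another species which reacts to the first. How much attraction can such a choice produce when there is none? If the $n$ positions are independent and uniform in a disc, then for a fixed reference with a positive density the number of inward steps is $n/2+O_P(\sqrt n)$. We show that a suitable data-dependent reference raises the expected number to $n/2+cn^{3/5}$, and that no choice achieves a higher order. In dimension $d$, the corresponding error in the pattern frequencies is $n^{-2/(d+3)}$.

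One may hope that the effect disappears for references with well-behaved densities. Consider densities which are bounded, compactly supported, bounded below around the data, and bounded in $H^s$ for some $s>0$. Put $s_c=(d-1)/2$. For the same data, the uniform rate is $n^{-a(s)}$, up to at most a logarithm, where
\begin{equation}\label{eq:a}
a(s)=\begin{cases}
\dfrac{4s+4}{6s+9}, & d=2,\ s<s_c,\\[2mm]
\dfrac{2s+d+1}{2s+3d+1}, & d\ge3,\ s<s_c,\\[2mm]
1/2,& s\ge s_c.
\end{cases}
\end{equation}
The central limit theorem survives every convergent data-dependent choice from this class exactly when $s>s_c$. The obstruction also occurs within the setting of Theorem 4.1 of \cite{BS}. For every $b>a(0)$, a stationary reference series can keep the plug-in error above $n^{-b}$ along a subsequence. In the plane, $a(0)=4/9$.

Section \ref{sec:back} contains the definitions and an account of earlier work. Arbitrary references are treated in Section \ref{sec:all} and smooth references in Section \ref{sec:smooth}. Section \ref{sec:ex} gives the stationary example, and Section \ref{sec:disc} says what remains open. Two analytic arguments are deferred to the appendix.

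\section{Mathematical and historical background}\label{sec:back}

Fix $d\ge2$ and $p\ge2$. We write $B$ for the closed unit ball of $\R^d$, $\mathcal S^{d-1}$ for its boundary, and $\lambda$ for Lebesgue measure. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the parameters $\eps,\tau,\eta$ introduced below. Expectations of suprema are outer expectations.

\begin{definition}
For a distribution $Q$ on $\R^d$ put $F_Q(t,\theta)=Q\{z:z\cdot\theta\ge t\}$. The \emph{halfspace depth} of \cite{Tu} is
\[
D_Q(x)=\inf_{\theta\in\mathcal S^{d-1}}F_Q(x\cdot\theta,\theta).
\]
For a real function $u$, the pattern $\Pi_u(x_1,\dots,x_p)$ is the vector with $i$-th entry $\#\{j:u(x_j)\ge u(x_i)\}$. The \emph{depth pattern} $\Pi_Q$ is obtained for $u=D_Q$.
\end{definition}

The function $D_Q$ is quasi-concave, that is, its upper level sets are convex. The patterns without ties form the set $S_p$ of permutations. For a stationary time series $X=(X_j)_{j\in\Z}$ and a fixed pattern $\pi$ let
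\[
\hat p_{n,u}=\frac1{n-p+1}\sum_{i=1}^{n-p+1}1_{\{\Pi_u(X_i,\dots,X_{i+p-1})=\pi\}},\qquad
p_u=P(\Pi_u(X_1,\dots,X_p)=\pi).
\]
We write $\hat p_{n,Q}$ and $p_Q$ if $u=D_Q$. For random $Q$, the symbol $p_Q$ means the deterministic map $Q\mapsto p_Q$ evaluated at $Q$. The object of this article is
\[
\Delta_n(\cQ)=\sup_{Q\in\cQ}|\hat p_{n,Q}-p_Q|
\]
for classes $\cQ$ of references.

\begin{definition}
A stationary time series with values in $B$ is \emph{regular} if $(X_1,X_j)$ has a bounded density for $2\le j\le p$ and the coefficients of absolute regularity satisfy $\beta_k\le Ce^{-ck}$. We put $n_*=n$ if $\beta_k=0$ for some $k$, and $n_*=n/\log n$ otherwise. \emph{White noise} means an i.i.d.\ sequence which is uniform on $B$.
\end{definition}

\begin{lemma}\label{lem:slope}
If $Q$ has a density which is bounded below on $4B$ by a positive constant, then
\[
\lambda\{x\in B: v\le D_Q(x)\le v+t\}\le Ct\qquad(v\in\R,\ t>0),
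\]
where $C$ depends only on $d$ and that constant. In particular, $p_Q=1/p!$ for white noise and $\pi\in S_p$.
\end{lemma}

\begin{proof}
The function $F_Q$ is continuous, and its slopes in the first variable are at most $-c$ on $[-3,3]$. We may assume $t\le c$. If $x$ lies in the set above and $\theta$ attains the infimum defining $D_Q(x)$, then $D_Q(x+2t\theta/c)<v$. So $x$ lies in the convex set $\{D_Q\ge v\}\cap3B$, within distance $2t/c$ of its boundary. This layer has volume at most $Ct$. The last assertion follows from exchangeability and the absence of ties.
\end{proof}

A \emph{bracket} of size $\eps$ consists of all sets between two given sets whose difference has measure at most $\eps$. For functions, the size is the integral of the difference of the two bounds. We use the following classical estimates.
\begin{enumerate}
\item[(E1)] The convex subsets of a fixed ball in $\R^d$ are covered by at most $\exp(C\eps^{-(d-1)/2})$ brackets of size $\eps$. The nonempty compact ones are covered by as many Hausdorff balls of radius $\eps$; see \cite{Br} and Section 8.4 of \cite{Du14}.
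\item[(E2)] For $\gamma>d/2$, the unit ball of the $L^2$-Sobolev space $H^\gamma$ on a $d$-dimensional cube is covered by $\exp(C\eps^{-d/\gamma})$ balls of radius $\eps$ in the supremum norm; see \cite{BiSo}.
\end{enumerate}

Apart from \cite{BS}, the closest earlier work falls into three groups.
\begin{enumerate}
\item The depth rank sum of \cite{LS} uses an estimated reference. \cite{ZH} and \cite{GKN} study its limit law for two independent i.i.d.\ samples, with the empirical distribution of one sample as the reference. They do not take a supremum over references.
\item \cite{CLV} bound two-sample rank statistics uniformly over VC classes of scoring functions, where the rate is $n^{-1/2}$. \cite{MPJM} obtain risk bounds for regression under the constraint of convex level sets.
\item \cite{Du82} and \cite{Han} study empirical processes indexed by large classes of sets. Lemma \ref{lem:max} is a version of their upper bound. Obtaining lower bounds from many small modifications adapted to the sample is also a classical idea; see \cite{Sch} and \cite{Du82}.
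\end{enumerate}
We know of no earlier rate for depth patterns which is uniform in the reference. The main work in the lower bounds is to make the modifications through a reference measure, whose depth depends on it in a nonlocal way, and to control their effect on overlapping patterns.

\section{Depth patterns based on an arbitrary reference distribution}\label{sec:all}

Let $\mathcal P$ be the class of all distributions on $\R^d$.

\begin{theorem}\label{thm:all}
\begin{enumerate}
\item[(i)] For every regular time series and every pattern,
\[
\E\Delta_n(\mathcal P)\le Cn_*^{-2/(d+3)}.
\]
\item[(ii)] Let $X$ be white noise and $\pi\in S_p$. For all large $n$ there is a finite mixture $Q_n$ of nondegenerate normal distributions, determined by $X_1,\dots,X_n$, such that
\[
p_{Q_n}=\frac1{p!}\qquad\text{and}\qquad \E\hat p_{n,Q_n}\ge\frac1{p!}+cn^{-2/(d+3)}.
\]
\end{enumerate}
\end{theorem}

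\begin{remark}
Part (i) allows ties, so it covers empirical reference distributions. Every realization of $Q_n$ in (ii) has a Lipschitz depth and satisfies Lemma \ref{lem:slope}. Held fixed, it therefore meets all assumptions of the central limit theorem of \cite{BS}.
\end{remark}

Part (i) follows from the next two lemmas, with $\rho=(d+1)/2$. We call $\{(x,y)\in B^2:u(x)\ge u(y)\}$ the \emph{comparison set} of $u$.

\begin{lemma}\label{lem:max}
Let $X$ be regular, $K\ge1$ and $\rho>0$. Suppose that for $1/n\le\eps\le1$ the comparison sets of $D_Q$, $Q\in\cQ$, are covered by $\exp(K\eps^{-\rho})$ brackets of size $\eps$. Then, with $C$ independent of $K$,
\[
\E\Delta_n(\cQ)\le C\begin{cases}(K/n_*)^{1/(1+\rho)},&\rho>1,\\ (K/n_*)^{1/2}\log n,&\rho=1,\\ (K/n_*)^{1/2},&\rho<1.\end{cases}
\]
\end{lemma}

\begin{proof}
We may assume $K\le n_*$. The event $\{\Pi_Q=\pi\}$ is an intersection of at most $p^2$ comparisons or their complements. The bivariate densities are bounded, so under the law of $(X_1,\dots,X_p)$ these events are covered by $e^{H_j}$ brackets of probability $2^{-j}$, where $H_j=CK2^{j\rho}$ and $2^{-j}\ge C/n$.

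Consider first $N$ independent copies of this vector. Approximate each event by its upper brackets at levels $j\le J$, and likewise by its lower brackets. Consecutive approximations differ with probability at most $3\cdot2^{-j}$. By Bernstein's inequality and a union bound at each level, the expected supremum is at most
\[
C2^{-J}+C\sum_{j=0}^J\Big(\sqrt{2^{-j}H_j/N}+H_j/N\Big).
\]
The choice $2^{-J}\asymp(K/N)^{1/(1+\rho)}$ gives the stated bounds with $N$ in place of $n_*$.

Now split the windows $(X_i,\dots,X_{i+p-1})$ according to the residue of $i$ modulo $q$. Each class is within total variation distance $n\beta_{q-p}$ of an independent sample of size $N\asymp n/q$. We can take $q\asymp n/n_*$ such that this distance is at most $1/n$.
\end{proof}

\begin{lemma}\label{lem:qc}
The comparison sets of all quasi-concave functions on $B$ are covered by $\exp(C\eps^{-(d+1)/2})$ brackets of size $\eps$.
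\end{lemma}

\begin{proof}
For such a function $u$ put $r^-(x)=\lambda\{u>u(x)\}$ and $r^+(x)=\lambda\{u\ge u(x)\}$, and let
\[
r_1=(2r^-+r^+)/3,\qquad r_2=(r^-+2r^+)/3.
\]
Let $\delta(x,y)$ be the measure of the set on which $u$ lies between $u(x)$ and $u(y)$, both values included. Then $\lambda\{y:\delta(x,y)\le t\}\le2t$ for each $x$. Distinguishing the three possible orders of $u(x)$ and $u(y)$ gives
\begin{align*}
u(x)\ge u(y)&\ \Longrightarrow\ r_2(y)-r_1(x)\ge\delta(x,y)/3,\\
u(x)<u(y)&\ \Longrightarrow\ r_1(x)-r_2(y)\ge\delta(x,y)/3.
\end{align*}

The functions $r_k$ are bounded and have convex lower level sets. Apply (E1) to each of the at most $C/\eps$ sets $\{r_k\le j\eps\}$. This places $r_k$ in one of $\exp(C\eps^{-(d+1)/2})$ brackets $[a_k,b_k]$ of size $C\eps$. The comparison set of $u$ lies between $\{b_1(x)<a_2(y)\}$ and $\{a_1(x)\le b_2(y)\}$. On the difference of these sets,
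\[
\delta(x,y)\le6\max\{(b_1-a_1)(x),(b_2-a_2)(y)\}.
\]
By Fubini's theorem the difference has measure at most $C\eps$. It remains to rescale $\eps$.
\end{proof}

We turn to the lower bound. For the rest of this section, $X$ is white noise and $\pi\in S_p$. Let $u_0(x)=\varphi(|x|)$, where $-C\le\varphi'\le-c$ on $[0,1]$. We look for times at which a small decrease of $u_0$ creates an occurrence of $\pi$ and destroys none.

Let $\pi(j_1)=1$, $\pi(j_2)=2$ and $h=j_1-j_2$. Define $r_k=\max\{2,\pi(k+j_2)\}$ for $1-j_2\le k\le p-j_2$, so that $r_0=r_h$. Extend this sequence to the right, one term at a time, up to $k=p$. Each new term is larger than all previous ones if $\pi(p)\ne p$, and smaller than all of them otherwise. Extend it to the left down to $k=-p$ by the same rule, with $\pi(1)$ in place of $\pi(p)$. Finally, fix closed intervals $I_k\subset[1/2,1]$ of positive length which are ordered like the $r_k$. They are disjoint, except that $I_0=I_h$.

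\begin{definition}
A time $i$ is \emph{critical} if $|X_{i+k}|\in I_k$ for $|k|\le p$, if $X_i\cdot X_{i+h}\le0$, and if
\[
0<u_0(X_i)-u_0(X_{i+h})<\eps.
\]
Its \emph{main window} consists of the times $i+1-j_2,\dots,i+p-j_2$.
\end{definition}

For small $\eps$ a time is critical with probability $\asymp\eps$. If $i$ is critical, then $i+h$ is not, because $I_{-h}\cap I_0=\emptyset$. The $u_0$-pattern of the main window is $\pi$ with ranks $1$ and $2$ exchanged. In every other window containing $i$, the first or the last entry has a rank incompatible with $\pi$. Hence
\begin{equation}\label{eq:nopi}
\text{no window containing a critical time has $u_0$-pattern $\pi$.}
\end{equation}

Let $\eps\le\tau$ and $\sigma=\max\{\tau,\sqrt\eps\}$, and let $L$ be a constant. The influence at $x$ of a modification made at $y$ will be bounded by $\eps\kappa(x,y)$, where
\[
\kappa(x,y)=L\Big(1+\frac{\big||x|-|y|\big|}{\tau}+\frac{|x-y|}{\sigma}\Big)^{-(d+1)}.
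\]
Let $\cC$ be the set of critical times in $[1-n,2n]$, and put $W_i=\sum_{l\in\cC\setminus\{i\}}\kappa(X_i,X_l)$.

\begin{lemma}\label{lem:switch}
Let $\sigma$ be sufficiently small and $n\eps\tau\sigma^{d-1}\le\eta\le1/4$. There is a random variable $Z\ge0$, determined by $X$, with $\E Z\le Cn\eps(\eta+\eps)$ and the following property. Whenever a function $u$ and a set $S\subset\cC\cap[p+1,n-p]$ satisfy
\begin{enumerate}
\item[(a)] $|u-u_0|\le L\eps$ on $B$,
\item[(b)] $|u(X_i)-u_0(X_i)|\le\eps(W_i+\eta)$ for all non-critical $i\in[1,n]$,
\item[(c)] $u(X_i)\le u_0(X_i)-2\eps+\eps(W_i+\eta)$ for all $i\in S$,
\end{enumerate}
we have $(n-p+1)(\hat p_{n,u}-\hat p_{n,u_0})\ge\#S-Z$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:all} (ii)]
Take $\varphi(t)=-t$ and $\tau=\eps=(\eta/n)^{2/(d+3)}$, so that $n\eps\tau\sigma^{d-1}=\eta$. Let $S=\cC\cap[p+1,n-p]$. For $l\in S$ put $\theta_l=X_l/|X_l|$ and
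\[
m_l(t)=t+\Big(2\eps-\tfrac12\big|t-|X_l|\big|\Big)_+ .
\]
Each $m_l$ is strictly increasing. Therefore
\[
u(x)=-\max\Big\{|x|,\ \max_{l\in S}m_l(x\cdot\theta_l)\Big\}
\]
is quasi-concave. We have $0\le u_0-u\le2\eps$, and $u(X_l)=u_0(X_l)-2\eps$ for $l\in S$.

If $x\in B$ and $u(x)\ne u_0(x)$, then some $l\in S$ satisfies $\big|x\cdot\theta_l-|X_l|\big|<4\eps$ and $|x|-x\cdot\theta_l<2\eps$. It follows that $\big||x|-|X_l|\big|\le6\eps$ and $|x-X_l|\le6\sqrt\eps$. So (a)--(c) hold with $L=2\cdot13^{d+1}$. Since $\E\#S\ge cn\eps$, a small fixed $\eta$ gives
\[
\E\hat p_{n,u}\ge1/p!+c\eps .
\]

It remains to reproduce the order given by $u$ through a depth. Almost surely the values $u(X_j)$, $1\le j\le n$, are distinct. Indeed, for each fixed index set $S$ they equal $-|X_j|-2\eps$ on $S$, while the other $X_j$ are independent of $u$, whose level sets are null sets.

Number the observations $X_{(1)},\dots,X_{(n)}$ by decreasing $u$, and consider the measure $\sum_j4^{-j}N(X_{(j)},\delta I)$. Every closed halfspace containing $X_{(j)}$ has mass at least $4^{-j}/2$. By quasi-concavity, $X_{(j)}$ lies outside the convex hull of its predecessors. So one such halfspace has positive distance from all of them, and its mass is at most $\frac43\,4^{-j}+o(1)$ as $\delta\to0$. Since $\frac43\,4^{-j-1}<4^{-j}/2$, the depths are in the required order for small $\delta$. Let $Q_n$ be the normalized measure. Then $\hat p_{n,Q_n}=\hat p_{n,u}$, and $p_{Q_n}=1/p!$ by Lemma \ref{lem:slope}.
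\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:switch}]
Write $\Gamma_{ij}=|u_0(X_i)-u_0(X_j)|$. Call a pair $i<j<i+p$ in $[1,n]$ \emph{exceptional} if neither time is critical and
\[
\Gamma_{ij}\le\eps\min\{2L,\ W_i+W_j+2\eta\}.
\]
Say that a critical time $i\in[p+1,n-p]$ \emph{fails} if $W_i+W_{i+h}\ge1/2$. Let $Z$ be $p$ times the number of exceptional pairs plus the number of failures.

By \eqref{eq:nopi}, (a) and (b), a window with $u_0$-pattern $\pi$ also has $u$-pattern $\pi$, unless it contains an exceptional pair. If $i\in S$ does not fail, then (b) and (c) give $u(X_i)<u(X_{i+h})$. All other comparisons in its main window involve different intervals $I_k$ and are preserved by (a). So this window is a new occurrence of $\pi$. This proves the inequality.

To bound $\E Z$, let $1/2\le|y|\le1$ and $R\ge1$. The set of $x\in B$ with $\big||x|-|y|\big|\le R\tau$ and $|x-y|\le R\sigma$ has volume at most $CR^d\tau\sigma^{d-1}$. Summing over dyadic $R$ gives $\int_B\kappa(x,y)\,dx\le C\tau\sigma^{d-1}$. For fixed $i$ put
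\[
V(x)=\sum_{l\in\cC,\ |l-i|>2p}\kappa(x,X_l).
\]
This function is independent of $(X_j)_{|j-i|<p}$, and for these $j$ we have $\E V(X_j)\le Cn\eps\tau\sigma^{d-1}\le C\eta$. We also use repeatedly that $u_0(X_j)$ has a bounded density.

Suppose that $(i,j)$ is exceptional and some $l$ with $|l-i|\le2p$ is critical. Then $\Gamma_{l,l+h}<\eps$ and $\Gamma_{ij}\le2L\eps$, and one of $i,j$ lies outside $\{l,l+h\}$. Integrating over that observation first bounds the probability by $C\eps^2$. If there is no such $l$, then $W_i=V(X_i)$ and $W_j=V(X_j)$. This case has probability at most
\[
2P\big(\Gamma_{ij}\le2\eps(V(X_i)+\eta)\big)\le C\eps\eta .
\]

In the same way, the probability that $i$ and another time within distance $2p$ are both critical is at most $C\eps^2$. For any other critical $i$,
\[
W_i+W_{i+h}=V(X_i)+V(X_{i+h})+\kappa(X_{i+h},X_i).
\]
The last term is below $1/4$ for small $\sigma$, since $|X_i-X_{i+h}|\ge1/2$. By Markov's inequality, such a failure has probability at most
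\[
2P\big(\Gamma_{i,i+h}<\eps,\ V(X_i)\ge1/8\big)\le C\eps\eta .
\]
Summation over $i$ and $j$ completes the proof.
\end{proof}

\section{Depth patterns based on a smooth reference distribution}\label{sec:smooth}

The mixtures in Theorem \ref{thm:all} have very unequal weights. We now consider classes in which the Lipschitz conditions of \cite{BS} hold with uniform constants. Fix a smooth, rotation invariant density $f_\circ$ which is positive on $4B$ and vanishes outside $5B$, and denote its distribution by $Q_\circ$.

\begin{definition}
For $s>0$, the class $\cQ_s$ consists of the distributions with a density $f$ such that $f=0$ outside $5B$, $f\ge1/M$ on $4B$, $f\le M$ and $\|f\|_{H^s}\le M$. The constant $M$ is so large that $f_\circ$ satisfies these conditions with $M/2$ in place of $M$.
\end{definition}

Recall $s_c=(d-1)/2$ and the exponent $a=a(s)$ from \eqref{eq:a}.

\begin{theorem}\label{thm:rate}
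\begin{enumerate}
\item[(i)] For every regular time series, every pattern and every $s>0$,
\[
\E\Delta_n(\cQ_s)\le Cn_*^{-a}\log n .
\]
The factor $\log n$ can be omitted if $s>s_c$, and also if $d\ge3$ and $s<s_c$.
\item[(ii)] For white noise, $\pi\in S_p$ and $0<s\le s_c$, we have $\E\Delta_n(\cQ_s)\ge cn^{-a}$ for all large $n$.
\end{enumerate}
\end{theorem}

For fixed $Q$, let $\chi_i$ be the indicator of $\Pi_Q(X_i,\dots,X_{i+p-1})=\pi$, and put $v_Q=\Var\chi_1+2\sum_{i\ge2}\Cov(\chi_1,\chi_i)$.

\begin{theorem}\label{thm:clt}
\begin{enumerate}
\item[(i)] Let $s>s_c$, let $X$ be regular and let $Q\in\cQ_s$. Let $Q_n\in\cQ_s$ be random, with arbitrary dependence on $X$, and suppose that $\sup_B|D_{Q_n}-D_Q|\to0$ in probability. Then
\begin{equation}\label{eq:clt}
\sqrt n\,(\hat p_{n,Q_n}-p_{Q_n})\overset{\mathcal D}{\longrightarrow}N(0,v_Q).
\end{equation}
\item[(ii)] Let $0<s\le s_c$, let $X$ be white noise and let $\pi\in S_p$. There are random $Q_n\in\cQ_s$ whose densities converge uniformly to $f_\circ$ and for which \eqref{eq:clt} fails with $Q=Q_\circ$.
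\end{enumerate}
\end{theorem}

Put $\gamma=s+(d+1)/2$. The positive parts of both theorems rest on the following bound.

\begin{proposition}\label{prop:ent}
For $0<\eps\le1$, the comparison sets of $D_Q$, $Q\in\cQ_s$, are covered by $\exp(C\eps^{-d/\gamma})$ brackets of size $\eps$. If $d=2$ and $s<1/2$, then $\exp\big(C\eps^{-(2s+5)/(4s+4)}\log(2/\eps)\big)$ brackets suffice.
\end{proposition}

\begin{proof}
It is enough to find this many brackets for the functions $D_Q$ on $B$. Indeed, let $[u_-,u_+]$ contain some $D_Q$, and put $w=u_+-u_-$. The comparison set of every function in this bracket lies between $\{u_-(x)>u_+(y)\}$ and $\{u_+(x)\ge u_-(y)\}$. On the difference we have $|D_Q(x)-D_Q(y)|\le2\max\{w(x),w(y)\}$. By Lemma \ref{lem:slope} the difference has measure at most $C\int_Bw$.

By Lemma \ref{lem:radon}, the functions $F_Q$ are bounded in $H^\gamma((-3,3)\times\mathcal S^{d-1})$. The first bound follows from (E2), applied in finitely many charts, because taking an infimum does not increase uniform distances. The planar bound is proved in Appendix \ref{app:plane}.
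\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:rate} (i) and \ref{thm:clt} (i)]
Apply Lemma \ref{lem:max} with $\rho=d/\gamma$, noting that $\rho<1$ exactly if $s>s_c$. If $d=2$ and $s<1/2$, use $\rho=(2s+5)/(4s+4)$ and $K=C\log n$ instead. This gives the rates.

For the limit theorem we use the following result of \cite{DMR}. Let $r>2$ and $\sum_kk^{2/(r-2)}\beta_k<\infty$. Suppose that the $L^r$ bracketing numbers $N(\delta)$ of a class of functions satisfy $\int_0^1\sqrt{\log N(\delta)}\,d\delta<\infty$. Then its empirical process converges weakly to the centered Gaussian process with the long-run covariance, and the limit has paths which are uniformly continuous in $L^r$.

For the indicators of $\{\Pi_Q=\pi\}$ we have $\log N(\delta)\le C\delta^{-r\rho}$. If $\rho<1$, choose $r>2$ with $r\rho<2$. By Lemma \ref{lem:slope} and the boundedness of the bivariate densities, the indicator for $Q_n$ converges to the indicator for $Q$ in $L^r$, in probability. Asymptotic equicontinuity now gives \eqref{eq:clt}.
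\end{proof}

For the negative parts, let $X$ be white noise, $\pi\in S_p$ and $0<s\le s_c$. Put $\varphi(t)=F_{Q_\circ}(t,\theta)$, which does not depend on $\theta$. Then $u_0=\varphi(|\cdot|)$ equals $D_{Q_\circ}$. Given $1/\log n\le\eta\le1/4$, set
\[
\eps=(\eta/n)^a,\qquad
\tau=\begin{cases}\eps^{1/\gamma},&\gamma\ge2,\\ \eps^{3/(4s+4)},&\gamma<2.\end{cases}
\]
In the first case $\sigma=\tau$. The second case means $d=2$ and $s<1/2$, and there $\sigma=\sqrt\eps$. In both cases
\begin{equation}\label{eq:bal}
n\eps\tau\sigma^{d-1}=n\eps^3\tau^{-1-2s}=\eta .
\end{equation}

We lower the depth at a point by moving a little mass across the hyperplane which touches the depth contour there. Fix a smooth function $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and $\int t^k\psi(t)\,dt=0$ for $0\le k<d$. Fix also a smooth, rotation invariant probability density $w$ supported in the unit ball of $\R^{d-1}$. For $y=r\theta_0$ with $1/2\le r\le1$ and $|\theta_0|=1$ define
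\[
g_y(z)=\frac{2\eps}{\tau}\,\psi'\Big(\frac{z\cdot\theta_0-r}{\tau}\Big)\,w\big(z-(z\cdot\theta_0)\theta_0\big),\qquad
G_y(t,\theta)=\int_{\{z\cdot\theta\ge t\}}g_y(z)\,dz .
\]
The function $g_y$ is supported in $2B$ and has integral zero, and $G_y(r,\theta_0)=-2\eps$.

Call a critical time $l$ \emph{isolated} if no other critical time $l'$ with $|l'-l|\le3n$ satisfies $|X_l-X_{l'}|<\tau$. Let $(\xi_l)_{l\in\Z}$ be independent fair signs, independent of $X$. For an interval $J$ of integers put
\[
g_J=\sum_{l\in J\text{ isolated}}\xi_l\,g_{X_l}.
\]

\begin{proposition}\label{prop:con}
Let $n$ be large.
\begin{enumerate}
\item[(i)] There is an event of probability at least $1-C\eta$ on which the following holds. Let $c_l\in[-1,1]$, with $c_l=\xi_l$ for $1\le l\le n$, and let $Q$ be any distribution such that
\begin{equation}\label{eq:approx}
\sup_{|t|\le1,\ \theta}\Big|F_Q(t,\theta)-\varphi(t)-\sum_{l\in\cC\text{ isolated}}c_lG_{X_l}(t,\theta)\Big|\le\eta\eps .
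\end{equation}
Then $\hat p_{n,Q}\ge\hat p_{n,Q_\circ}+c\eps$.
\item[(ii)] We have $\E\|g_{[1,n]}\|_{H^s}^2\le C\eta$. With probability tending to one, $\|g_J\|_\infty\le\tau^{s/2}$ for all intervals $J\subset[1-n,2n]$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorems \ref{thm:rate} (ii) and \ref{thm:clt} (ii)]
Put $g=g_{[1,n]}$ and fix a small $\eta$. For large $n$ there is an event $A_n$ of probability at least $1/2$ on which Proposition \ref{prop:con} (i) applies, $\|g\|_{H^s}\le M/2$ and $\|g\|_\infty\le\tau^{s/2}$. Let $Q_n$ have density $f_\circ+1_{A_n}g$. Then $Q_n\in\cQ_s$, the densities converge uniformly to $f_\circ$, and
\[
\hat p_{n,Q_n}\ge\hat p_{n,Q_\circ}+c\eps1_{A_n}.
\]
Since $p_{Q_n}=p_{Q_\circ}=1/p!$, it follows that $\Delta_n(\cQ_s)\ge c\eps1_{A_n}/2$. This proves the lower bound.

Let $T_n$ and $T_n^\circ$ denote the left side of \eqref{eq:clt} for $Q_n$ and for $Q_\circ$. The central limit theorem for $(p-1)$-dependent sequences shows that $T_n^\circ$ converges in law to $N(0,v_{Q_\circ})$. As $a\le1/2$, there is a fixed $\delta>0$ with $T_n\ge T_n^\circ+\delta1_{A_n}$. By tightness of $T_n^\circ$,
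\[
\liminf_{n\to\infty}\E(\arctan T_n-\arctan T_n^\circ)>0 .
\]
So $T_n$ cannot have the same limit law.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:con}]
(i) We first show that, for all $t$ and $\theta$,
\begin{equation}\label{eq:decay}
|G_y(t,\theta)|\le C\eps\big(1+|t\theta-y|/\tau\big)^{-(d+1)}.
\end{equation}
Since $G_y(-t,-\theta)=-G_y(t,\theta)$, we may assume $t\ge0$. Let $\alpha$ be the angle between $\theta$ and $\theta_0$. We have $G_y(t,\theta)=0$ unless the hyperplane meets the support of $g_y$, which requires $|t-r\cos\alpha|\le\tau+\sin\alpha$. For small $\tau$ this forces $\alpha\le7\pi/8$ and $|t\theta-y|\le\tau+3\alpha$.

Always $|G_y|\le\|g_y\|_{L^1}\le C\eps$. If $\alpha>0$ and $\Psi$ is the tail function of a one-dimensional marginal of $w$, then
\[
G_y(t,\theta)=2\eps\int\psi'(v)\,\Psi\Big(\frac{t-(r+\tau v)\cos\alpha}{\sin\alpha}\Big)\,dv .
\]
The function $\psi'$ is orthogonal to polynomials of degree at most $d$. Taylor's formula therefore gives $|G_y|\le C\eps(\tau/\sin\alpha)^{d+1}\le C\eps(\tau/\alpha)^{d+1}$. These two bounds prove \eqref{eq:decay}.

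The points $X_l$ with $l\in\cC$ isolated are $\tau$-separated. Hence \eqref{eq:decay} implies
\begin{equation}\label{eq:sum}
\sup_{t,\theta}\sum_{l\in\cC\text{ isolated}}|G_{X_l}(t,\theta)|\le C\eps .
\end{equation}

We now check the conditions of Lemma \ref{lem:switch} for $u=D_Q$, a large constant $L$, and the set $S$ of isolated $l\in[p+1,n-p]$ with $\xi_l=1$. Condition (a) follows from \eqref{eq:approx} and \eqref{eq:sum}. The same bounds show that, for $x\in B$, the infima defining $D_Q(x)$ and $u_0(x)$ can be restricted to directions with $|x|-x\cdot\theta\le C\eps$. For these directions, $x'=(x\cdot\theta)\theta$ satisfies $\big||x|-|x'|\big|\le C\eps$ and $|x-x'|\le C\sqrt\eps$. Thus
\[
1+\big||x|-|y|\big|/\tau+|x-y|/\sigma\le C\big(1+|x'-y|/\tau\big),
\]
and \eqref{eq:decay} gives $|G_y(x\cdot\theta,\theta)|\le\eps\kappa(x,y)$. This proves (b). For (c), use the direction $\theta=X_i/|X_i|$, in which the term with $l=i$ equals $-2\eps$.

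The number of critical $l\in[p+1,n-p]$ with $\xi_l=1$ has mean at least $cn\eps$ and variance at most $Cn\eps$. As in the proof of Lemma \ref{lem:switch}, a given time is critical but not isolated with probability at most $C\eps^2+Cn\eps^2\tau^d\le C\eps(\eps+\eta)$. Both $\eps$ and $1/(n\eps)$ are at most $\eta$ for large $n$. By the inequalities of Chebyshev and Markov, $\#S-Z\ge cn\eps$ with probability at least $1-C\eta$. This is the required event.

(ii) By scaling, $\|g_y\|_{H^s}^2\le C\eps^2\tau^{-1-2s}$. The signs are orthogonal, so \eqref{eq:bal} gives the first assertion.

Fix $z\in2B$. If $g_{X_l}(z)\ne0$, then $|X_l|$ lies in an interval of length $2\tau$ determined by $X_l/|X_l|$. Hence $l$ is critical and satisfies $g_{X_l}(z)\neq0$ with probability at most $C\eps\tau$. These events are independent within each residue class modulo $2p+1$, and $n\eps\tau=\eta\sigma^{1-d}\ge n^c$. By Chernoff's bound, at most $Cn\eps\tau$ of them occur in $[1-n,2n]$, except with probability $C\exp(-n^c)$. Outside this exceptional event,
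\[
\sum_{l\in\cC}g_{X_l}(z)^2\le Cn\eps^3/\tau\le C\tau^{2s}.
\]
Conditionally on $X$, Hoeffding's inequality then bounds the probability of $|g_J(z)|>\tau^{s/2}/2$ by $2\exp(-c\tau^{-s})$, and $\tau^{-s}\ge n^c$. The Lipschitz constants of the $g_J$ are at most a power of $n$. A union bound over all $J$ and over a net of polynomial size in $2B$ finishes the proof.
\end{proof}

\section{Example: a dependent reference time series}\label{sec:ex}

We return to the setting of Theorem 4.1 of \cite{BS}. The reference is observed through a second time series $Y$. It is estimated by $Q^{(m)}=m^{-1}\sum_{j=1}^m\delta_{Y_j}$, and the pattern probability is estimated by $\hat q_{n,m}=\hat p_{n,Q^{(m)}}$.

\begin{theorem}\label{thm:ex}
Let $\pi\in S_p$. Let $b>4/9$ if $d=2$, and $b>(d+1)/(3d+1)$ if $d\ge3$. There are a stationary ergodic time series $(X_j,Y_j)_{j\in\Z}$ and integers $n_k\to\infty$ such that $X$ is white noise, $Y_1$ has distribution $Q_\circ$, and
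\[
n_k^{\,b}\,(\hat q_{n_k,n_k}-p_{Q_\circ})\longrightarrow+\infty\quad\text{in probability.}
\]
\end{theorem}

\begin{remark}\label{rem:ex}
Slow convergence of $Q^{(m)}$ alone cannot cause this. For white noise, exchangeability gives $p_Q\le1/p!$ for every $Q$. If $Y$ is independent of $X$, conditioning on $Y$ therefore shows that $\hat q_{n,m}\le1/p!+O_P(n^{-1/2})$. For arbitrary $Y$ and $m$, Theorem \ref{thm:all} gives $\hat q_{n,m}\le1/p!+O_P(n^{-2/(d+3)})$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:ex}]
Choose $0<s<s_c$ with $a=a(s)<b$. For every large $n$ carry out the construction of Section \ref{sec:smooth}, with the same $X$ and $\xi$ and with $\eta_n=1/\log n$. Denote its parameters by $\eps_n=(n\log n)^{-a}$ and $\tau_n$. Since $a<1/2$, we have $\sqrt n\,\eta_n\eps_n\to\infty$.

Let $\tilde g_{n,j}$ equal $g_{[j-n,j+n]}$ if the supremum norm of this function is at most $\tau_n^{s/2}$, and zero otherwise. For fixed $n$, the sequence $(\tilde g_{n,j})_{j\in\Z}$ is stationary and $Cn$-dependent. It is centered because the signs are symmetric.

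Choose $n_1<n_2<\cdots$ inductively, growing so fast that $\sum_k\tau_{n_k}^{s/2}\le1/M$ and
\begin{equation}\label{eq:sparse}
\sum_{i<k}\sqrt{n_i/n_k}+\sum_{i>k}\eps_{n_i}=o(\eta_{n_k}\eps_{n_k}).
\end{equation}
Given $(X,\xi)$, draw the $Y_j$ independently with densities
\[
f_j=f_\circ+\sum_k\tilde g_{n_k,j}.
\]
These are probability densities, and $\E f_j=f_\circ$. If each draw uses one additional uniform variable, $(X,Y)$ is a shift-equivariant function of an i.i.d.\ sequence. It is therefore stationary and ergodic.

Let $n=n_k$. We claim that $Q^{(n)}$ satisfies \eqref{eq:approx} with probability tending to one. Halfspaces form a VC class. So symmetrization, conditionally on $(X,\xi)$, shows that $Q^{(n)}$ and the distribution with density $n^{-1}\sum_{j=1}^nf_j$ differ by $O_P(n^{-1/2})$, uniformly over halfspaces. It remains to examine the averages $n^{-1}\sum_{j=1}^n\tilde g_{n_i,j}$.

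For $i<k$, the average has expected squared $L^2$ norm at most $Cn_i/n$. It is supported in $2B$, so the supremum of its halfspace integrals has expectation at most $C\sqrt{n_i/n}$. For $i>k$, the halfspace integrals are at most $C\eps_{n_i}$ in absolute value, by \eqref{eq:sum} and stationarity. By \eqref{eq:sparse}, all these terms together are $o_P(\eta_n\eps_n)$.

For $i=k$, Proposition \ref{prop:con} (ii) shows that, with probability tending to one, no truncation occurs for $1\le j\le n$. The average is then $\sum_{l\in\cC\text{ isolated}}c_lg_{X_l}$ with
\[
c_l=\frac{\xi_l}{n}\,\#\{1\le j\le n:|j-l|\le n\}.
\]
Since $c_l=\xi_l$ for $1\le l\le n$, the claim follows.

By Proposition \ref{prop:con} (i), $\hat q_{n,n}\ge\hat p_{n,Q_\circ}+c\eps_n$ with probability tending to one. Finally, $\hat p_{n,Q_\circ}-p_{Q_\circ}=O_P(n^{-1/2})=o_P(\eps_n)$ and $n^b\eps_n\to\infty$.
\end{proof}

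\section{Discussion}\label{sec:disc}

For regular time series, the law of large numbers for depth patterns holds uniformly over all references, at a polynomial rate which white noise shows to be best possible. The central limit theorem extends much less far. Uniform Lipschitz constants and uniform convergence of the reference densities do not protect it against data dependence. On the Sobolev scale considered here, more than $(d-1)/2$ derivatives are necessary and sufficient. In the plane, where depth patterns are applied to animal tracks, this asks for just over half a derivative.

Some questions remain. We have not determined whether the logarithm in Theorem \ref{thm:rate} is needed for $s=s_c$, or for $d=2$ and $s<1/2$. Theorem \ref{thm:ex} rules out the rate $\sqrt n$ under stationarity and ergodicity alone, but its exponent does not match the upper bound in Remark \ref{rem:ex}. Our lower bounds concern relative frequencies, not all conceivable estimators. Our upper bounds assume a bounded domain and exponential mixing, so they cover neither all 1-approximating functionals nor nonstationary random walks.

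\appendix

\section{Smoothness of halfspace probabilities}

The following lemma is a form of the classical smoothing property of the Radon transform; see Section II.5 of \cite{Na}.

\begin{lemma}\label{lem:radon}
For $Q\in\cQ_s$ and $\gamma=s+(d+1)/2$, the norm of $F_Q$ in $H^\gamma((-3,3)\times\mathcal S^{d-1})$ is at most $C$.
\end{lemma}

\begin{proof}
For smooth $f$ supported in $6B$ put $Tf(t,\theta)=\int_{\{z\cdot\theta\ge t\}}f$. The function $-\partial_tTf$ vanishes for $|t|>6$, and its Fourier transform in $t$ is $\omega\mapsto\hat f(\omega\theta)$. Because the support is bounded, $\sup_B|\hat f|\le C\|f\|_{H^\nu}$ for every fixed real $\nu$. Using this for $|\omega|\le1$ and polar coordinates for $|\omega|>1$, we obtain
\[
\int_{\mathcal S^{d-1}}\|\partial_tTf(\cdot,\theta)\|^2_{H^{k-1}(\R)}\,d\theta\le C\|f\|^2_{H^{k-(d+1)/2}}
\]
for integers $k\ge0$. As $Tf=0$ for $t>6$, this bounds the derivatives of $Tf$ in $t$ of orders $0,\dots,k$ in $L^2((-3,3)\times\mathcal S^{d-1})$.

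The operator $T$ commutes with rotations. So an angular derivative $\theta_i\partial_j-\theta_j\partial_i$ of $Tf$ equals $T$ applied to $(z_i\partial_j-z_j\partial_i)f$, which costs one derivative of $f$. Hence, for a smooth $\zeta$ supported in $6B$ and equal to one on $5B$, the map $f\mapsto T(\zeta f)$ is bounded from $H^{k-(d+1)/2}(\R^d)$ to $H^k$. Interpolation between consecutive integers gives the assertion.
\end{proof}

\section{A geometric proof of the planar bound in Proposition \ref{prop:ent}}\label{app:plane}

Let $d=2$ and $0<s<1/2$, so that $3/2<\gamma<2$. We may assume that $\eps$ is small. Take $\tau\asymp\eps^{3/(4s+4)}$ such that $6/\tau$ is an integer, and put
\[
N=\frac1{\tau\sqrt\eps}\asymp\frac{\tau^{2\gamma-2}}{\eps^2}\asymp\eps^{-(2s+5)/(4s+4)}.
\]
We assign to each $Q\in\cQ_s$ one of $\exp(CN\log(1/\eps))$ records, such that all depth functions with the same record lie in one bracket of size $C\eps$. Write $F=F_Q$.

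\medskip\noindent\emph{Step 1: bad cells.}
Divide $[-3,3]$ into intervals $[t_i,t_{i+1}]$ of length $\tau$, and the circle into equal arcs $J$ of length $\asymp\tau$. Enlarge each cell $[t_i,t_{i+1}]\times J$ by its neighbors in the $t$-direction. Let $b_{i,J}$ be $\tau^{\gamma-1}/\eps$ times the Gagliardo seminorm of order $\gamma-1$ of $\nabla F$ on the enlarged cell. The enlarged cells have bounded overlap, so Lemma \ref{lem:radon} gives $\sum b_{i,J}^2\le CN$.

On a rectangle of unit size, the $H^\gamma$ distance of a function from the affine functions is at most $C$ times this seminorm; see \cite{DS}. Thus, after rescaling an enlarged cell to unit size, $F$ is an affine function plus a remainder of $H^\gamma$ norm at most $C\eps b_{i,J}$. Since $\gamma>1$, the same bound holds in the supremum norm.

Call the cell $(i,J)$ \emph{good} if $\sum_{|j-i|\le k}b_{j,J}\le2k+1$ for all $k\ge0$, and \emph{bad} otherwise. The discrete Hardy--Littlewood maximal operator is bounded on $\ell^2$, so there are at most $CN$ bad cells.

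We record the list of bad cells, their numbers $\lceil b_{i,J}\rceil$, and the function $F$ on them up to a uniform error $\eps$. For one cell, the position, the integer and the affine part leave at most $\eps^{-C}$ possibilities. By (E2), the remainder leaves at most $\exp(C(1+b_{i,J}^2))$. In total there are at most $\exp(CN\log(1/\eps))$ possibilities. This part of the record determines
\[
D^{\rm bad}(x)=\inf\{F(x\cdot\theta,\theta):(x\cdot\theta,\theta)\text{ lies in a bad cell}\}
\]
up to $\eps$, where $\inf\emptyset=\infty$.

\medskip\noindent\emph{Step 2: a semiconcave majorant.}
Fix $\theta\in J$. The second differences of $j\mapsto F(t_j,\theta)$ are at most $C\eps b_{j,J}$ in absolute value. So is the error of linear interpolation on $[t_j,t_{j+1}]$. If $(i,J)$ is good, summing twice yields an affine function $\Lambda$ with
\begin{equation}\label{eq:par}
|F(t,\theta)-\Lambda(t)|\le C_0\eps\big(1+(t-t_i)^2/\tau^2\big),\qquad|t|\le3 .
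\end{equation}
Put $A=C_0\eps/\tau^2$, where $C_0$ is so large that $A\ge1$. Call a function $A$-concave if it becomes concave after subtracting $A|\cdot|^2$.

Let $\tilde F(\cdot,\theta)$ be the least $A$-concave majorant of $F(\cdot,\theta)$ on $[-3,3]$. It takes values in $[0,1]$. By \eqref{eq:par}, $F\le\tilde F\le F+4C_0\eps$ on good cells. With
\[
u(x)=\inf_\theta\tilde F(x\cdot\theta,\theta),\qquad x\in3B,
\]
we therefore have
\begin{equation}\label{eq:min}
D_Q\le\min\{u,D^{\rm bad}\}\le D_Q+4C_0\eps\quad\text{on }B.
\end{equation}

The difference quotients of $F(\cdot,\theta)$ lie in $[-C,-c]$, and the same is true of $\tilde F(\cdot,\theta)$. Indeed, on each maximal interval where $\tilde F>F$, the majorant is a convex parabola which meets $F$ at both ends. Its slope is at least $-C$ at the left end and at most $-c$ at the right end. Moreover, taking the majorant does not increase uniform distances, so $\tilde F$ is jointly continuous.

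Consequently $u$ is Lipschitz, quasi-concave and $A$-concave. For every $x$, a minimizing direction $\theta$ satisfies
\begin{equation}\label{eq:desc}
u(x')\le u(x)-c\,(x'-x)\cdot\theta\qquad\text{if }x'\in3B\text{ and }(x'-x)\cdot\theta\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: few contours suffice.}
For each integer $0\le j\le1/\tau$, record the convex set $\{u\ge j\tau\}$ up to Hausdorff distance $\eps/2$, or record that it is empty. By (E1) there are at most $\exp(CN)$ possibilities. Let $u$ and $u'$ belong to two references with the same record.

Call $z\in2B$ \emph{marked} if $u(z)=j\tau$ for some integer $j$. At such a point $u'(z)\ge j\tau-C\eps$ by Lipschitz continuity. By \eqref{eq:desc}, the point $z+2\eps\theta$ has distance at least $2\eps$ from $\{u\ge j\tau\}$. It therefore lies outside $\{u'\ge j\tau\}$, and $u'(z)\le j\tau+C\eps$. So $|u-u'|\le C\eps$ at all marked points. Also by \eqref{eq:desc}, every point of $\frac32B$ is within distance $\tau/c$ of a marked point.

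Put $v=u-A|\cdot|^2$ and $v'=u'-A|\cdot|^2$, and let $r$ be a large constant multiple of $\tau$. For $x\in 2B$ define
\[
\omega(x)=\sum_{e\in\{(r,r),(r,-r)\}}\big(2v(x)-v(x+e)-v(x-e)\big)\ge0 .
\]
Fix $x\in B$, and let $\ell\ge v$ be affine with $\ell(x)=v(x)$. On the square $x+[-r,r]^2$ the convex function $\ell-v$ is largest at a corner, so it lies between $0$ and $\omega(x)$. Hence the concave function $v'-\ell$ has absolute value at most $m=\omega(x)+C\eps$ at the marked points of this square.

The point $x$ lies in a triangle with such marked vertices, so $(v'-\ell)(x)\ge-m$. Next take marked points $z_1,z_2,z$ within distance $\tau/c$ of $x+(r/2,0)$, $x+(0,r/2)$ and $x+(r/6,r/6)$, respectively. Then $z$ is a convex combination of $x,z_1,z_2$ in which $x$ has weight at least $1/4$. Concavity gives $(v'-\ell)(x)\le8m$. We conclude that
\[
|u'-u|\le C(\omega+\eps)\quad\text{on }B.
\]

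Finally, let $\zeta\ge0$ be smooth, equal to one on $B$ and supported in $2B$. Moving the second differences from $v$ to $\zeta$ gives
\[
\int_B\omega\le\int\zeta\omega\le Cr^2\sup_{3B}|v|\le CA\tau^2\le C\eps .
\]
Fix one reference $Q$ for each record. By Step 1 and \eqref{eq:min}, every depth function with that record lies within $C(\omega+\eps)$ of $D_Q$ on $B$. This is a bracket of size $C\eps$. \qed

\end{document}
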